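# Strong Convergence of Stochastic Approximation With Several Roots: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Summary

Kaniovski (1995) stated a convergence theorem for Robbins–Monro procedures with finitely many roots. The procedure eventually stays in a compact set, every trajectory of the associated differential equation in that set tends to a root, and convergence to an unstable root has probability zero. The claimed conclusion is convergence with probability one to a stable root. **This statement is false, so it cannot be proved at its stated strength.** We give an explicit counterexample in the plane.

We prove that, under the original hypotheses, with probability one the procedure either converges to a stable root or has a phase polygon in its limit set. A phase polygon is a closed chain of trajectories connecting roots. The original conclusion therefore holds when there are no phase polygons. No weaker extra condition on the differential equation alone suffices for all admissible noises. The convergence proof uses only martingale convergence, the Arzelà–Ascoli theorem and one exit-time argument.

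**Key words:** stochastic approximation, several roots, strong convergence, limit set, phase polygon, counterexample.

## Contents

1. Motivation and statement of the problem
2. Strong convergence in the absence of phase polygons
3. Divergence along phase polygons
4. Conclusions

## 1 Motivation and statement of the problem

Let $g:\mathbf R^m\to\mathbf R^m$ be a Lipschitz function whose values can be observed only with errors. Starting from a deterministic vector $X^1$, the Robbins–Monro procedure searches for a root of $g$ by the recursion

$$X^{t+1}=X^t+\gamma_t\,[\,g(X^t)+W^t(X^t)+Z^t(X^t)\,],\qquad t\ge1. \tag{1}$$

The deterministic errors $W^t$ are Borel functions. The random errors have the form $Z^t(x)=n(t,x,\xi^t)$, where $n(t,\cdot,\cdot)$ is Borel and the random vectors $\xi^t$ are independent. They satisfy $\mathbf EZ^t(x)=0$ and $\mathbf E\|Z^t(x)\|^2\le c$. The step-sizes are positive, and

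$$\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty,\qquad \sum_t\gamma_t\sup_x\|W^t(x)\|<\infty. \tag{2}$$

In urn schemes and evolutionary games, $g$ often has several roots and no Lyapunov function is available. One then tries, following Ljung [10], to deduce the behavior of (1) from that of the system

$$\frac{dx}{ds}=g(x). \tag{3}$$

Kaniovski [8] does so under five conditions.

**A1.** Solutions of (3) that start in a certain compact set $K$ stay in $K$ at all later times.

**A2.** The roots of $g$ in $K$ are $\theta^1,\dots,\theta^l,\eta^1,\dots,\eta^k$, and $g$ is differentiable at each of them. At each $\theta^i$ all eigenvalues of the Jacobian have negative real parts. At each $\eta^i$ some eigenvalue has a positive real part.

**A3.** There is a non-empty set $D$ such that, for all $X^1\in D$ and $\tau>0$, one has $P\{X^t\in K\text{ for all }t\ge t_0\}\ge1-\tau$ for some $t_0=t_0(X^1,\tau)$.

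**A4.** $P\{X^t\to\eta^i\}=0$ for each $i$.

**A5.** Each solution of (3) that stays in $K$ tends to a root as $s\to+\infty$.

Theorem 1 of [8] asserts that, under A1–A5 and for $X^1\in D$, the sequence $X^t$ converges with probability one to one of the $\theta^i$. However, A5 allows a trajectory to leave a root and return to it. Summable errors can then carry the procedure around this loop forever.

To describe the obstacle, call a solution of (3) defined on the whole real line a *trajectory*. By uniqueness, a non-constant trajectory passes through no root. Write $\alpha(y)$ for the set of limit points of $y(s)$ as $s\to-\infty$.

A *side* from a root $p$ to a root $q$ is a non-constant trajectory $y$ in $K$ such that $p\in\alpha(y)$ and $y(s)\to q$ as $s\to+\infty$. A *phase polygon* is a chain of sides from $p_1$ to $p_2$, from $p_2$ to $p_3$, and so on, and finally from $p_d$ to $p_1$. A single loop ($d=1$) is allowed. The polygon is *ordinary* if each side actually converges to its initial root as $s\to-\infty$. The missing condition is the following.

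**A6.** There is no phase polygon in $K$.

Let us comment on A6. Only unstable roots can be vertices. Indeed, each $\theta^i$ is stable in the sense of Lyapunov, so $\theta^i\in\alpha(y)$ forces $y(0)=\theta^i$. In the plane it suffices to exclude ordinary polygons (Remark 1 below). The method proposed in [8] for verifying A5 in the plane is to exclude cycles and ordinary polygons, for instance by Dulac's criterion. It therefore verifies A6 too, and the applications treated in that way are unaffected.

The principle that convergence follows from the absence of closed chains is not new. Thieme [11] established it for asymptotically autonomous equations and showed that convergence can fail without an extra condition. Fort and Pagès [6] obtained a theorem of this type for stochastic algorithms by excluding "pseudo-cycles". These are the closest predecessors of Theorem 1 below.

The shortest established route that we know has two stages. First, the limit set of (1) is shown to be internally chain transitive (Benaïm [1, 2]). Then a Butler–McGehee lemma for such sets reduces it to one root, provided the roots are isolated invariant sets and form no closed chain (Hirsch, Smith and Zhao [7]).

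Our proof uses neither theorem. It needs no chain recurrence, no finite-horizon tracking estimate and no hypothesis that the roots are isolated invariant sets. It also dispenses with the local quadratic Lyapunov function of [8]. Its two ideas are borrowed: interpolation and compactness come from Kushner and Clark [9], and the exit-time argument is the one behind the Butler–McGehee lemma (see [4, 11]). Applying the second directly to the interpolated path, with sides defined as above, removes the intermediate theory.

We now turn to the proof.

## 2 Strong convergence in the absence of phase polygons

**Theorem 1** *Let A1–A5 hold for the procedure (1), and let $X^1\in D$. With probability one, either $X^t$ converges to one of $\theta^1,\dots,\theta^l$, or the set of limit points of $X^t$ contains a phase polygon. In particular, if A6 also holds, then $X^t$ converges with probability one to a random vector with values in $\{\theta^1,\dots,\theta^l\}$.*

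**Proof.** *Step 1: removing the noise.* Since $X^t$ depends only on $\xi^1,\dots,\xi^{t-1}$, the partial sums of $\sum_t\gamma_tZ^t(X^t)$ form a martingale. Its second moments are at most $c\sum_t\gamma_t^2$, so it converges with probability one. By (2), the tails

$$R^t=\sum_{j\ge t}\gamma_j\,[\,W^j(X^j)+Z^j(X^j)\,]$$

therefore exist and tend to zero with probability one. By A3 and A4, with probability one $X^t\in K$ for all large $t$, and $X^t$ converges to no $\eta^i$. Fix an outcome with all these properties. Let $L\subset K$ be the set of limit points of $X^t$.

Put $s_t=\gamma_1+\dots+\gamma_{t-1}$. Define $u(s_t)=X^t+R^t$ and interpolate linearly. By (1), $u(s_{t+1})-u(s_t)=\gamma_tg(X^t)$. Hence, for $s_t<s<s_{t+1}$,

$$u'(s)=g(X^t),\qquad \|u(s)-X^t\|\le\|R^t\|+\gamma_t\|g(X^t)\|\to0.$$

Thus $u$ is bounded and Lipschitz on $[0,\infty)$, its limit set is $L$, and $u'(s)-g(u(s))\to0$ as $s\to\infty$ off the nodes. This gives the following property.

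> $(*)$ Every sequence $b_n\to\infty$ has a subsequence along which $u(b_n+\cdot)$ converges, uniformly on bounded intervals, to a trajectory $y$ lying in $L$.

Indeed, the Arzelà–Ascoli theorem provides a limit $y:\mathbf R\to L$. It solves (3), as one sees by passing to the limit in

$$u(b_n+s)-u(b_n)=\int_0^s g(u(b_n+v))\,dv+o(1).$$

By $(*)$ and A5, the closed set $L$ contains a root. If $u$ converges, its limit is that root, which is one of the $\theta^i$ by the choice of the outcome.

*Step 2: if $u$ does not converge, every root $p\in L$ starts a side lying in $L$.* Take a closed ball $B$ centered at $p$ that contains no other root of $L$. Take it so small that $u(s)\notin B$ for arbitrarily large $s$. Choose $a_n\to\infty$ with $u(a_n)\to p$ and $u(a_n)$ in the interior of $B$. Let $b_n$ be the first time after $a_n$ at which $u$ reaches $\partial B$.

Pass to a subsequence along which $(*)$ gives a trajectory $y$ and $b_n-a_n\to T\in[0,\infty]$. The point $y(0)\in L\cap\partial B$ is not a root, so $y$ is non-constant. If $T$ were finite, we would have $y(-T)=\lim u(a_n)=p$, which is impossible. So $T=\infty$, and therefore $y(s)\in B$ for all $s\le0$.

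The set $\alpha(y)\subset B\cap L$ is non-empty, closed and invariant, being a limit set of a bounded trajectory. By A5 it contains a root, and this root can only be $p$. By A5 again, $y(s)$ tends to a root $q\in L$ as $s\to+\infty$. Thus $y$ is a side from $p$ to $q$.

Now start from any root in $L$ and apply Step 2 repeatedly. There are finitely many roots, so one of them recurs. The sides between two of its occurrences form a phase polygon in $L$.

This proves the theorem. ∎

**Remark 1.** *If $m=2$ and $K$ contains finitely many roots, then A6 is equivalent to the absence of ordinary polygons.* We use the following form of the Poincaré–Bendixson theorem [5, Ch. 16]. If the limit set of a bounded planar half-trajectory contains at least one root and only finitely many, then every trajectory in that set tends to a root in each time direction.

Suppose that some side $y$ does not converge as $s\to-\infty$. Then the quoted theorem applies to $\alpha(y)$. So the argument from $(*)$ onward applies to the path $u(s)=y(-s)$, the field $-g$ and the set $L=\alpha(y)$. It yields a polygon for $-g$ in $\alpha(y)$, and all sides of this polygon converge in both directions. Reversing time gives an ordinary polygon for $g$.

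**Remark 2.** *In any dimension, if $g$ is continuously differentiable and no Jacobian in A2 has an eigenvalue on the imaginary axis, then the polygon in Theorem 1 can be taken ordinary.* By the local unstable manifold theorem, a trajectory that stays in a small enough ball about such a root for all $s\le0$ tends to that root as $s\to-\infty$. It suffices to take $B$ that small in Step 2.

## 3 Divergence along phase polygons

We first show that A1–A5 alone do not imply convergence. The example rests on a circle carrying a single rest point, a standard illustration of chain recurrence (compare [2, 11]). The same circle, driven by a non-summable push, is used for another purpose in [3, Section 3]. Here the push must be summable because of (2).

**Theorem 2** *There is a procedure (1) in the plane that satisfies (2) and A1–A5, with $K=D$ the closed unit disc, and that diverges with probability one for every $X^1$ on the unit circle.*

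**Proof.** Identify $\mathbf R^2$ with $\mathbf C$. Put

$$g(x)=x\,\big[\,|x|^2-1+i(1-\operatorname{Re}x)\,\big]\quad\text{for }|x|\le2,$$

and $g(x)=g(2x/|x|)$ for $|x|>2$. This function is Lipschitz. In polar coordinates $x=re^{i\psi}$ with $r\le2$, system (3) reads

$$r'=r(r^2-1),\qquad \psi'=1-r\cos\psi.$$

The disc $K$ is invariant and contains two roots. These are $\theta=0$, with eigenvalues $-1\pm i$, and $\eta=1$, with eigenvalues $2$ and $0$. Trajectories in the open disc tend to $\theta$, and those on the circle tend to $\eta$. So A1, A2 and A5 hold.

Let $\varepsilon_t=\pm1$ be independent fair signs, and put

$$\gamma_t=\frac1{t+1},\qquad \Delta_t=\frac1{\sqrt{\log(t+1)}},\qquad \delta_t=\Delta_t-\Delta_{t+1}>0.$$

Then $\sum_t\delta_t<\infty$ and $\sum_t\gamma_t\Delta_t^2=\infty$. For $x\in K$ define

$$F_t(x)=x\,[1+\gamma_t(|x|^2-1)]\,\exp\{i[\gamma_t(1-\operatorname{Re}x)+\delta_t]\},$$

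$$\gamma_tW^t(x)=F_t(x)\cos\gamma_t-x-\gamma_tg(x),\qquad \gamma_tZ^t(x)=i\varepsilon_tF_t(x)\sin\gamma_t.$$

Outside $K$ put $W^t=Z^t=0$. Since $|F_t(x)|\le|x|$, we have $|Z^t|\le1$, and clearly $\mathbf EZ^t(x)=0$. By Taylor's formula, $\gamma_t\sup_x|W^t(x)|=O(\gamma_t^2+\delta_t)$, so (2) holds.

On $K$ the procedure becomes

$$X^{t+1}=F_t(X^t)\,e^{i\gamma_t\varepsilon_t}.$$

Hence $|X^t|$ never increases, which gives A3. It also gives A4 when $|X^1|<1$.

Now let $|X^1|=1$. Then $X^t=e^{i\psi_t}$, where

$$\psi_{t+1}=\psi_t+\gamma_t(1-\cos\psi_t)+\delta_t+\gamma_t\varepsilon_t. \tag{4}$$

The tails $N_t=\sum_{j\ge t}\gamma_j\varepsilon_j$ exist with probability one and satisfy $\mathbf EN_t^2\le1/t$. So $\sum_t\gamma_tN_t^2<\infty$ with probability one. Fix such an outcome, and suppose that $X^t$ converges. The increments in (4) tend to zero, so $\psi_t$ has a finite limit $\psi_\infty$. Summing (4) gives

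$$v_t:=\psi_\infty-\psi_t=\sum_{j\ge t}\gamma_j(1-\cos\psi_j)+\Delta_t+N_t. \tag{5}$$

In particular, the series in (5) converges. Since $\sum_j\gamma_j=\infty$, this forces $\cos\psi_\infty=1$. Then $1-\cos\psi_j=1-\cos v_j\ge v_j^2/3$ for large $j$, and so $\sum_j\gamma_jv_j^2<\infty$. But (5) also gives $0<\Delta_t\le v_t-N_t$. Therefore

$$\sum_t\gamma_t\Delta_t^2\le2\sum_t\gamma_tv_t^2+2\sum_t\gamma_tN_t^2<\infty,$$

which is a contradiction. Thus $X^t$ diverges with probability one. In particular, A4 holds for these initial points as well.

This proves the theorem. ∎

In this example A4 even holds for every initial point in the plane, because outside $K$ the modulus $|X^t|$ never decreases.

The example locates the error in [8]. That proof takes a limit point $z$ of the procedure and invokes A4 to conclude that the trajectory of (3) through $z$ tends to a stable root. But A4 concerns the limit of the procedure, not the limit of that trajectory. In the example every such trajectory tends to $\eta$.

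The next result shows that every phase polygon produces a counterexample.

**Theorem 3** *Let $g$ and $K$ satisfy A1, A2 and A5, but not A6. Let the positive step-sizes satisfy $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Then there are $X^1\in K$ and errors $W^t$ obeying (2) such that the procedure (1) with $Z^t=0$ diverges and satisfies A3 and A4 with $D=\{X^1\}$.*

**Proof.** List the sides of a polygon periodically as $y_1,y_2,\dots$, with $y_n$ going from $p_n$ to $p_{n+1}$. Choose $a_n<0$ with $\|y_n(a_n)-p_n\|\le2^{-n}$.

We build a sequence $X^t\in K$ in consecutive blocks. If block $n$ begins at time $t$, its terms are

$$y_n(a_n),\quad y_n(a_n+\gamma_t),\quad y_n(a_n+\gamma_t+\gamma_{t+1}),\ \dots$$

The block ends with its first term $y_n(b)$ such that $b\ge0$ and $\|y_n(b)-p_{n+1}\|\le2^{-n}$. Such a term exists because $\sum_t\gamma_t=\infty$.

Define constant functions $W^t$ by $\gamma_tW^t=X^{t+1}-X^t-\gamma_tg(X^t)$, so that (1) holds. Let $\Lambda$ be the Lipschitz constant of $g$, and let $M=\max_K\|g\|$. A step within a block has $\gamma_t\|W^t\|\le\Lambda M\gamma_t^2$. In the step from block $n$ to block $n+1$, both points lie within $2^{-n}$ of the root $p_{n+1}$, so $\gamma_t\|W^t\|\le(2+\Lambda\gamma_t)2^{-n}$. Hence (2) holds.

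Infinitely many blocks follow the side $y_1$. Their first terms tend to $p_1$. In each of them the argument of $y_1$ crosses zero, by steps that tend to zero. So both $p_1$ and $y_1(0)\ne p_1$ are limit points of $X^t$. The sequence stays in $K$ and diverges, which also gives A3 and A4.

This proves the theorem. ∎

Theorem 3 shows that the zero eigenvalue in Theorem 2 is not the cause of the failure. For instance, put

$$H=\frac{x_2^2}2-\frac{x_1^2}2+\frac{x_1^3}3,\qquad K=\{x_1\ge0,\ H\le0\},$$

and let $g$ be a Lipschitz function equal to $(x_2,\ x_1-x_1^2+x_2H)$ near $K$. Along trajectories in $K$ we have $dH/ds=x_2^2H$. The boundary of $K$ is a loop at the saddle $0$, whose eigenvalues are $\pm1$. By LaSalle's invariance principle, all interior trajectories tend to the linearly stable root $(1,0)$. So A1, A2 and A5 hold, and Theorem 3 applies.

## 4 Conclusions

Let $g$ and $K$ satisfy A1, A2 and A5. By Theorems 1 and 3, the conclusion claimed in [8] holds for all procedures satisfying (2), A3 and A4 if and only if $K$ contains no phase polygon.

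Two extensions suggest themselves. The first concerns dependent noise. The proof of Theorem 1 uses independence only to make the series $\sum_t\gamma_tZ^t(X^t)$ converge, so it applies unchanged whenever that series converges with probability one and A1–A5 hold. The second concerns noise that is uniformly non-degenerate in all directions. The random errors in Section 3 are not of this kind, and we have not determined which assumptions on the noise would allow A6 to be dropped.
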